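# Optimization in Hindsight over Open Networks: The Price of Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an open network with bounded delays and population, dual averaging competes with the best fixed action in hindsight at rate $O(1/\sqrt T)$. In a closed network it also finds a nearly optimal action. We ask whether an open network can find one, when each Lipschitz convex cost on $\mathbb R^d$ is queried once per step and only while its owner is present. Let $N$ be the total number of queries. Suppose that the agents making a constant share of them leave before those making another constant share join. Then every algorithm has worst-case optimality gap $\Omega(N^{-2/d})$ on the unit ball, even with instantaneous communication and unlimited memory. We also give a randomized method with expected gap $\tilde O(N^{-\min\{1/2,\,2/d\}})$ in every fixed dimension. It queries values and subgradients, possibly outside the constraint set. It needs departing agents to stay for order $\log^2N$ steps, and the product of delay and population to be $O(\sqrt N)$. Under these conditions, and up to logarithms, the method is optimal for $d\ge4$, and the square-root rate is attainable exactly when $d\le4$.

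## I. Introduction

An open network is a multi-agent system whose members join and leave while the computation runs. Each member owns a cost function, which becomes inaccessible when its owner departs. Much of the work on such systems studies stability, or the tracking of the minimizer of the costs currently present [3], [4].

Hsieh, Iutzeler, Malick and Mertikopoulos [1] took another route, building on online learning with delays [2]. They introduced the *running objective*, the average of the costs over agents and time. Their method, DAERON, competes with the minimizer of this objective: for bounded delays and population, its *running loss* after $T$ steps is $O(1/\sqrt T)$ in every dimension. When the network is closed, they deduce that an average of the iterates *minimizes* the objective at the same rate.

This paper asks how far that last guarantee can be extended to open networks, by any algorithm. The question matters whenever the network must deliver a final decision, such as a model that fits the data of all past participants. Write $N$ for the total number of oracle queries, and say that a network has *constant turnover* if the agents making a constant share of the queries leave before those making another constant share join. We prove the following, with all lower bounds over the unit ball.

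- With constant turnover, every algorithm has worst-case gap $\Omega(N^{-2/d})$. Deterministic algorithms, including DAERON with any deterministic post-processing, have gap $\Omega(L_{\max}^{-2/d})$, where $L_{\max}$ is the longest stay. They do not converge when stays are bounded.
- In fixed dimension, a randomized method with value and subgradient queries on $\mathbb R^d$ has expected gap $\tilde O(N^{-\min\{1/2,2/d\}})$. This holds when departing agents stay for at least order $\log^2N$ steps and delay times population is $O(\sqrt N)$. For $d\ge4$, the method is thus optimal up to logarithms on *every* such schedule with constant turnover.
- For $d=2,3$, the exponent $1/2$ is optimal when turnover is constant and stays are polylogarithmic. For $d\ge3$, the upper bound fails if agents stay for a single step.

Lower bounds are known for consensus in open systems [5], for nonsmooth optimization with a fixed set of agents [6], [7], and for decentralized regret [8]. They do not address the minimization of costs whose owners have left. The closest work on that problem is by Kuruzov and Murzina [9]. They treat smooth costs with departures only, let each departing agent leave a quadratic surrogate, and prove a lower bound for summaries built from one gradient. Our lower bounds allow arbitrary summaries. They also differ from bounds for one-round distributed learning [10] and continual learning [11], which restrict messages or memory.

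Several ingredients are classical. The exponent $2/d$ is that of approximating *one* convex function by tangent planes, due to Dudley [12] and Bronshtein and Ivanov [13]. Hiding a small perturbation from nonadaptive queries is a standard argument (see, e.g., [14]), and turnover makes it work against adaptive ones.

The main difficulty is the upper bound. The network must be about as accurate as if all $N$ queries went to one function, although each cost may receive only polylogarithmically many. We use multilevel Monte Carlo, developed for smooth parametric integrals by Heinrich and Sindambiwe [15], with a random level as in [16]. Nonsmooth costs call for cells adapted to the function. Ours are analogues of the Macbeath regions used in [17], and we compute them by the determinant-doubling argument of [18]. The new step is to sample such a cell, with exactly known density, using logarithmically many queries and without building the other cells.

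Section II sets up the problem and Section III proves the lower bounds. The algorithm is presented in Section IV and analyzed in Section V. Section VI lists what remains open.

## II. An Open Network and Its Running Objective

### A. Model

At each time $t=1,\dots,T$, a finite set $\mathcal V_t$ of $m_t$ agents is active. Agent $i$ is active during one interval of $L_i\ge1$ steps and owns a cost $f^i:\mathbb R^d\to\mathbb R$. We call $(\mathcal V_t)_{t\le T}$ the *schedule*. We write $n$ for the total number of agents, and
$$N=\sum_t m_t=\sum_iL_i,\qquad m_{\max}=\max_t m_t,\qquad L_{\max}=\max_iL_i .$$
The schedule and the costs are fixed before the algorithm draws its random numbers. Let $\mathbb B(x,r)$ be the closed Euclidean ball and $\mathbb B=\mathbb B(0,1)$.

**Assumption 1.** The costs are convex and $1$-Lipschitz, and the constraint set $\mathcal X\subset\mathbb B$ is nonempty, closed and convex.

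For Lipschitz constant $G$ and radius $r$, all our bounds are multiplied by $rG$.

In each active step, agent $i$ queries one point $x\in\mathbb R^d$ and receives $f^i(x)$ and a subgradient. The subgradient is a fixed Borel function of $x$. This oracle is stronger than the one DAERON needs, which returns only subgradients at points of $\mathcal X$. Our algorithm uses the extra strength, and our lower bounds hold despite it.

For the upper bounds we use the delay condition of [1].

**Assumption 2.** A message broadcast at time $s$ is known to every agent that is active at a time $t>s+\tau$.

Throughout, $\log$ is the binary logarithm, and $C_d$ denotes a constant that depends only on $d$ and may change from line to line.

### B. Quantity of Interest

The running objective of [1] is
$$F(x)=\frac1N\sum_{t=1}^T\sum_{i\in\mathcal V_t}f^i(x)=\frac1N\sum_iL_if^i(x).$$
The running loss of points $x_1,\dots,x_T$ is $\frac1N\sum_t\sum_{i\in\mathcal V_t}f^i(x_t)-\min_{\mathcal X}F$. It evaluates each point only on the costs present at that time. We instead ask an agent of $\mathcal V_T$ for a single point $\hat x\in\mathcal X$, and measure
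$$\mathrm{Gap}=F(\hat x)-\min_{\mathcal X}F .$$
In a closed network, Jensen's inequality bounds the gap of the average iterate by the running loss. The following notion measures how far a schedule is from that situation.

**Definition 1.** A schedule has *turnover at least $\gamma>0$* if there is a time $t_0$ with the following property. The *early* agents, whose last step is at most $t_0$, have total stay $N_e\ge\gamma N$. The *late* agents, whose first step is after $t_0$, have total stay $N_\ell\ge\gamma N$.

**Example 1.** If $m_{\max}L_{\max}\le N/2$, the turnover is at least $1/4$. Indeed, take the first $t_0$ with $N_e\ge N/4$. Agents whose last step precedes $t_0$ have total stay below $N/4$, those active at $t_0$ have total stay at most $N/2$, and all others are late. This covers any constant population in which nobody stays longer than $T/2$. At the other extreme, replacing just one of $m$ agents at mid-horizon gives turnover at least $1/(2m)$.

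## III. Lower Bounds

In this section $\mathcal X=\mathbb B$. An algorithm may know the schedule, and may choose each query and its output as measurable functions of a random seed and of all previous answers of all agents. The bounds therefore hold for any communication graph, delay and message size.

### A. The cost of turnover

**Theorem 1.** *Let $d\ge1$ and fix a schedule with turnover at least $\gamma$. For every randomized algorithm, there are costs satisfying Assumption 1 with*
$$\mathbb E\,\mathrm{Gap}\ge\frac{\gamma}{288}\,(3N)^{-2/d}.$$
*For every deterministic algorithm, there are such costs with*
$$\mathrm{Gap}\ge\frac{\gamma}{288}\,(3L_{\max})^{-2/d}.$$

*Proof.* The early costs will hide a small perturbation, and the late costs will move the minimizer onto it.

Let $0<h\le1/6$. Let $\mathcal C$ be a maximal subset of $\mathbb B(0,1/2)$ with pairwise distances greater than $3h$. By comparing volumes, $|\mathcal C|\ge(6h)^{-d}$. The balls $B_c=\mathbb B(c,3h/2)$, $c\in\mathcal C$, are disjoint and lie in the interior of $\mathbb B$.

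Let $\psi(x)=\frac12\|x\|^2$ on $\mathbb B$ and $\psi(x)=\|x\|-\frac12$ elsewhere. For $c\in\mathcal C$ and $\sigma=\pm1$, put $z=c+\sigma he_1/2$ and
$$\psi_{c,\sigma}(x)=\max\Big\{\psi(x),\ \langle z,x\rangle-\tfrac12\|z\|^2+\tfrac12h^2\Big\}.$$
This function is convex and $1$-Lipschitz. The set where the affine term exceeds $\psi$ is convex, and it meets $\mathbb B$ in the open ball of center $z$ and radius $h$. It therefore equals that ball. So $\psi_{c,\sigma}$ and $\psi$ give the same oracle answers outside $B_c$. For $x\in\mathbb B$ and $u=x-c$,
$$\psi_{c,\sigma}(x)-\langle c,x\rangle+\tfrac12\|c\|^2=H_\sigma(u):=\max\Big\{\tfrac12\|u\|^2,\ \tfrac38h^2+\tfrac12\sigma hu_1\Big\}.\tag{1}$$

Put $\alpha=\gamma N/N_e\le1$ and $\beta=\gamma N/N_\ell\le1$. Give each early agent either $\alpha\psi_{c,\sigma}$ or $\alpha\psi$, each late agent $-\beta\langle c,\cdot\rangle$, and all other agents zero. Let $\theta$ be the share of $N_e$ held by agents with $\alpha\psi_{c,\sigma}$. Up to an additive constant,
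$$F(x)=\gamma\big[\theta H_\sigma(u)+(1-\theta)\tfrac12\|u\|^2\big]\quad\text{on }\mathbb B.$$
The bracket equals $h^2/8$ at $u=-\sigma he_1/2$. At any fixed $u$, its average over $\sigma$ is at least $3\theta h^2/8$. Hence, if the output does not depend on $\sigma$, the gap averaged over $\sigma$ is at least
$$\gamma(3\theta-1)h^2/8.\tag{2}$$

The *reference run* is the run up to time $t_0$ in which all early agents hold $\alpha\psi$. It depends on neither $c$ nor $\sigma$, since no late agent has joined.

For a randomized algorithm, take $h=\frac16(3N)^{-1/d}$, draw $c$ and $\sigma$ uniformly and independently, and give every early agent $\alpha\psi_{c,\sigma}$. Fix the seed. The reference run makes at most $N$ queries and $|\mathcal C|\ge3N$, so it avoids $B_c$ with probability at least $2/3$. In that case the actual run agrees with it up to $t_0$. Later answers do not depend on $\sigma$, so neither does the output. By (2), the expected gap is at least $\gamma h^2/6$. Some pair $(c,\sigma)$ attains at least this average.

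For a deterministic algorithm, take $h=\frac16(3L_{\max})^{-1/d}$. In the reference run, each agent queries at most a third of the balls $B_c$. Hence for some $c$, the early agents that avoid $B_c$ hold a share $\theta\ge2/3$. Give $\alpha\psi_{c,\sigma}$ to exactly these agents. The run up to $t_0$ is unchanged for both signs, and (2) gives a gap of at least $\gamma h^2/8$ for one of them. ∎

The constants do not depend on $d$. With constant turnover, the gap therefore stays bounded away from zero until $N$ is exponential in $d$. For $d\ge5$ and a fixed population, Example 1 shows that a single replacement already rules out a gap of $O(1/\sqrt T)$. With bounded delays, DAERON has running loss $O(1/\sqrt T)$ on the same instances.

### B. Low dimensions

For $d=2,3$ and short stays, a second obstruction dominates.

**Theorem 2.** *Let $d\ge2$ and fix a schedule with turnover at least $\gamma$. For every randomized algorithm, there are costs satisfying Assumption 1, and oracles for them, with*
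$$\mathbb E\,\mathrm{Gap}\ge\frac{\gamma}{250\sqrt n}\,(12L_{\max})^{-2/(d-1)}.$$

*Proof.* Put $\kappa=(12L_{\max})^{-1/(d-1)}$ and $\epsilon=\kappa^2/9$. Lifting a maximal $\kappa$-separated subset of the unit ball of $\mathbb R^{d-1}$ to a hemisphere gives a set $\mathcal U$ of at least $12L_{\max}$ unit vectors with pairwise distances greater than $\kappa$. For $v\in\mathcal U$, let
$$\Gamma_v=\{x\ne0:(1+\epsilon)\langle v,x\rangle\ge\|x\|\}.$$
A unit vector of $\Gamma_v$ is within $\sqrt{2\epsilon}<\kappa/2$ of $v$, so these cones are disjoint.

Draw independent uniform signs $\sigma_{i,v}$ and an independent uniform $v^*\in\mathcal U$. With $\alpha,\beta$ as before, give early agent $i$ the cost
$$f^i(x)=\frac\alpha2\max\Big\{\|x\|,\ \max_{v:\,\sigma_{i,v}=1}(1+\epsilon)\langle v,x\rangle\Big\}.$$
Its oracle returns $0$ at the origin, $\frac\alpha2(1+\epsilon)v$ on $\Gamma_v$ if $\sigma_{i,v}=1$, and $\frac\alpha2x/\|x\|$ otherwise. Late agents hold $-\frac\beta2(1+\frac\epsilon2)\langle v^*,\cdot\rangle$, and the others hold zero.

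For early agents put $\mu_i=L_i/N_e$, and let $\Delta=\sum_i\mu_i\sigma_{i,v^*}$. With $\xi(x)=\max\{0,\langle v^*,x\rangle\}$, we have $F(x)\ge\frac{\gamma\epsilon}4\Delta\,\xi(x)$, with equality at $0$ and at $v^*$. Therefore
$$\mathrm{Gap}\ge\frac{\gamma\epsilon}8\Big(|\Delta|+\big(2\xi(\hat x)-1\big)\Delta\Big).\tag{3}$$

Reveal $\sigma_{i,v}$ whenever agent $i$ queries a point of $\Gamma_v$. The seed, $v^*$ and the revealed signs determine the run. Conditionally on them, the remaining signs are independent and uniform. Let $S$ be the set of early agents for which $\sigma_{i,v^*}$ is revealed. Then $\Delta$ has conditional mean $\Delta_S=\sum_{i\in S}\mu_i\sigma_{i,v^*}$ and conditional variance $\sum_{i\notin S}\mu_i^2$.

Early queries are independent of $v^*$, so $\mathbb P(i\in S)\le L_i/|\mathcal U|\le1/12$. Since $\mathbb E\Delta^2=\|\mu\|^2$, we get
$$\mathbb E\Delta_S^2=\sum_i\mu_i^2\,\mathbb P(i\in S)\le\|\mu\|^2/12 .$$
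As $|2\xi(\hat x)-1|\le1$, the second term in the parentheses of (3) has expectation at least $-\|\mu\|/\sqrt{12}$. Hölder's inequality and $\mathbb E\Delta^4\le3\|\mu\|^4$ give $\mathbb E|\Delta|\ge\|\mu\|/\sqrt3$. Thus $\mathbb E\,\mathrm{Gap}\ge\gamma\kappa^2\|\mu\|/(144\sqrt3)$. Finally $\|\mu\|\ge n^{-1/2}$ and $144\sqrt3<250$, and some realization of the costs attains at least the average. ∎

### C. The case of one-step agents

Our algorithm will require a minimum stay. The next result shows that some such requirement is necessary, since $2/(d+2)<\min\{1/2,2/d\}$ for $d\ge3$.

**Proposition 1.** *Fix $d$, and let $m_t=1$ and $L_i=1$ for all $t$ and $i$. For all large even $N$ and every randomized algorithm, there are costs satisfying Assumption 1 with $\mathbb E\,\mathrm{Gap}\ge C_d^{-1}(N\log N)^{-2/(d+2)}$.*

*Proof.* Use the notation of Theorem 1, with $s^2=1/(32d\ln N)$ and $h^{d+2}=s^2/(8\cdot6^dN)$. The first $N/2$ agents hold
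$$\tfrac12\psi_{c,\sigma}(x)+\langle\zeta_i,x\rangle+\zeta_i',$$
where the $(\zeta_i,\zeta_i')$ are independent $\mathcal N(0,s^2I_{d+1})$ vectors. The others hold $-\frac12\langle c,\cdot\rangle$. Extend the algorithm arbitrarily to answers that violate Assumption 1.

Let $\mathbb P_\sigma$ be the law of the run, and $\mathbb P_0$ its law when $\psi$ replaces $\psi_{c,\sigma}$. Under $\mathbb P_0$ the early queries do not depend on $c$. We can thus choose $c$ so that their expected number in $B_c$ is at most $(6h)^dN/2$.

An early answer is equivalent to the slope and intercept of a tangent plane. Given the past, this pair is Gaussian with covariance $s^2I$. Its means under $\mathbb P_0$ and $\mathbb P_\sigma$ agree for queries outside $B_c$. Inside $B_c$, their squared distance is at most $\frac14[h^2+(h+h^2/2)^2]\le h^2$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\sigma)\le\frac{(6h)^dN}{2}\cdot\frac{h^2}{2s^2}=\frac1{32}.$$
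By Pinsker's inequality, $\mathbb P_{+1}$ and $\mathbb P_{-1}$ are within $1/4$ in total variation. For uniform $\sigma$, we thus have $\sigma(\hat x-c)_1\ge0$ with probability at least $3/8$.

Let $\bar\zeta$ be the mean of the $\zeta_i$. Let $E$ be the event that all $\|\zeta_i\|\le1/2$ and $\|\bar\zeta\|\le h/40$. Since $\mathbb P(\|\zeta_i\|>1/2)\le2dN^{-4}$ and $\mathbb E\|\bar\zeta\|^2=o(h^2)$, we have $\mathbb P(E)\ge7/8$ for large $N$. On $E$, Assumption 1 holds.

By (1), $4F$ equals $H_\sigma(u)+2\langle\bar\zeta,u\rangle$ up to a constant. On $E$, this expression is at most $(\frac18+\frac1{40})h^2$ at $u=-\sigma he_1/2$. It is at least $(\frac38-\frac1{20})h^2$ whenever $\sigma u_1\ge0$, as one sees by treating $\|u\|\le h$ and $\|u\|>h$ separately. So with probability at least $1/4$, both $E$ and $\mathrm{Gap}\ge h^2/24$ hold. Some instance in $E$ therefore has expected gap at least $h^2/96$. ∎

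## IV. MOSAIC: Multilevel Oracle Sampling with Adapted Implicit Cells

Each agent repeats a short randomized procedure, called a *probe*. A probe returns a random function whose expectation is close to the agent's cost, up to a constant and a known quadratic. The network averages the probes and minimizes the result.

### A. Frames and cells

Fix one cost $f$ and put $\phi=f+\frac12\|\cdot\|^2$. A query at $z$ gives $\phi(z)$, a subgradient $g(z)\in\partial\phi(z)$, and the tangent
$$\ell_z(x)=\phi(z)+\langle g(z),x-z\rangle .$$
With $\phi^*$ the convex conjugate, define
$$\Phi(z,y)=\phi(z)+\phi^*(y)-\langle z,y\rangle\ge0,\qquad D_\delta(z)=\{y:\Phi(z,y)\le\delta\}.$$
Thus $D_\delta(z)$ is the $\delta$-subdifferential of $\phi$ at $z$. Let $p(y)$ minimize $\phi-\langle y,\cdot\rangle$. Since $\phi$ is $1$-strongly convex and $y-p(y)\in\partial f(p(y))$,
$$\Phi(z,y)\ge\tfrac12\|z-p(y)\|^2,\qquad\Phi(z,g(z)+w)\le\tfrac12\|w\|^2,\qquad\|y-p(y)\|\le1.\tag{4}$$

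We use the deterministic center-of-gravity method [19, Th. 2.1]. For a convex function with values in $[-B,B]$ on a convex body of $\mathbb R^d$, the best of its first $k$ query points has error at most $2B(1-1/e)^{k/d}$. The function $\phi-\langle y,\cdot\rangle$ is $2$-Lipschitz on $\mathbb B(y,1)$, and this ball contains $p(y)$. So for $\delta\le1/2$, at most $C_d\log(1/\delta)$ queries give a queried point $\tilde p(y)$ with
$$\Phi(\tilde p(y),y)\le\delta/2,\qquad\text{and hence}\qquad\|\tilde p(y)-p(y)\|\le\sqrt\delta.\tag{5}$$

Level $j\ge1$ corresponds to the accuracy $\delta_j=2^{-j}$. The *frame* of $z$ at level $j$ is the matrix $W$ returned by Algorithm 1. It is a deterministic Borel function of $z$.

> **Algorithm 1.** Frame of $z$ at level $j$, with $\delta=\delta_j$
>
> 1. Query $z$ and set $W=\sqrt{2\delta}\,I$.
> 2. Let $w_k$ be the columns of $W$ and $v_k$ those of $W^{-\top}$. Query $z+u$ for the $2d$ vectors $u=\pm\frac\delta2v_k$, and compute $\eta(u)=\langle g(z+u)-g(z),u\rangle$.
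> 3. If all $\eta(u)\le\delta$, return $W$.
> 4. Otherwise take the first $u=\pm\frac\delta2v_k$ with $\eta(u)>\delta$, replace $w_k$ by $\frac{\delta}{\eta(u)}\big(g(z+u)-g(z)\big)$, and go to line 2.

The frame defines a norm and a weight,
$$|u|_{z,j}=\frac{\|W^\top u\|_1}{\delta_j},\qquad\omega_j(z)=\frac1{\operatorname{vol}\{u:|u|_{z,j}\le1\}}=\frac{d!\,|\det W|}{(2\delta_j)^d}.$$
We say that $z$ *covers $x$ at level $j$* if $|x-z|_{z,j}\le1/16$. The points covered by $z$ form its *cell*.

### B. Algorithm

The method has one parameter, the depth $J\ge1$. Set
$$a=6^{-d}(d!\operatorname{vol}\mathbb B)^{-2},\qquad b=(96d^2)^{-d},\qquad q=(2^{20}d^4)^{-d},\qquad K=\lceil J/q\rceil .$$

> **Algorithm 2.** One probe
>
> 1. Query $0$. Draw $j$ uniformly in $\{1,\dots,J\}$.
> 2. Draw $y$ uniformly in $\mathbb B(0,4)$, and compute $\tilde p(y)$ as in (5) with $\delta=\delta_j$.
> 3. Draw $z$ uniformly in $\mathbb B(\tilde p(y),3\sqrt{\delta_j})$ and compute its frame at level $j$. *Accept* $z$ if $y\in g(z)+\operatorname{conv}\{0,w_1,\dots,w_d\}$. Otherwise return $Y\equiv0$.
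> 4. For each $l\in\{j,j-1\}$ with $l\ge1$, compute the frame of $z$ at level $l$ and make $K$ independent *trials*. A trial draws $z'$ uniformly in $\{z':|z'-z|_{z,l}\le3d\}$, computes its frame at level $l$, and keeps $z'$ with probability $\min\{1,(32d)^{-d}\omega_l(z')/\omega_l(z)\}$.
> 5. Return the function $Y$ defined in (6).

A trial at level $l$ *succeeds for $x$* if its point is kept and covers $x$ at level $l$. Let $k(x)$ be the index of the first level-$j$ trial that succeeds for $x$, or $K$ if there is none. Let $z'(x)$ be the point of the first level-$(j-1)$ trial that succeeds for $x$. If $z$ covers $x$ at level $j$, set
$$Y(x)=\frac{Jb\,k(x)}{a\,\delta_j^{d/2}}\times\begin{cases}\ell_z(x)-\phi(0)&\text{if }j=1,\\ \ell_z(x)-\ell_{z'(x)}(x)&\text{if }j\ge2\text{ and }z'(x)\text{ exists.}\end{cases}\tag{6}$$
In all other cases set $Y(x)=0$. Evaluating $Y$ needs no further query. The waiting time $k(x)$ is the classical estimator of a reciprocal probability. It corrects for the unknown total weight of the cells containing $x$.

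Lemma 1 below implies that a probe uses at most $P\le C_dJ^2$ queries, where the integer $P$ depends only on $d$ and $J$. In MOSAIC, each agent runs independent probes from the moment it joins, each padded to exactly $P$ steps. At every step it broadcasts its identifier, query, answer and random draws.

By Assumption 2, an agent of $\mathcal V_T$ knows all messages sent up to time $T'=T-\tau-1$. It thus knows the number $L_i'$ of active steps of each agent $i$ up to $T'$, and the $R_i=\lfloor L_i'/P\rfloor$ probes $Y_{i,1},\dots,Y_{i,R_i}$ completed by then. It outputs a minimizer $\hat x$ of
$$\hat F(x)=\frac1N\sum_{i:\,R_i\ge1}\frac{L_i'}{R_i}\sum_{r=1}^{R_i}\Big(Y_{i,r}(x)-\tfrac12\|x\|^2\Big)\tag{7}$$
over a fixed $\delta_J$-net $\mathcal X_J\subset\mathcal X$ of size at most $(3/\delta_J)^d$.

**Remark 1 (Implementation).** Agents need no notice of their departure, and each originates $O(d)$ real numbers per step. However, the final minimization is exhaustive, and $P$ contains a factor $d^{O(d)}$. The method is meant to establish the rate in $N$, and we do not claim that it is practical.

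## V. Analysis

### A. Geometry of the cells

We compare the computed norm with the normalized width of the approximate subdifferential,
$$\nu_{z,j}(u)=\frac1{\delta_j}\max_{y,y'\in D_{\delta_j}(z)}\langle y-y',u\rangle .$$
By (4), for $\delta\le1/2$,
$$\mathbb B(g(z),\sqrt{2\delta})\subset D_\delta(z)\subset\mathbb B(z,2),\tag{8}$$
so $\nu_{z,j}$ is a norm. Since $\Phi(z,\cdot)$ is convex and vanishes at $g(z)$,
$$D_{t\delta}(z)-g(z)\subset t\,\big(D_\delta(z)-g(z)\big)\qquad\text{for }t\ge1.\tag{9}$$
In particular, $\nu_{z,l}\le\nu_{z,j}$ for $1\le l\le j$.

**Lemma 1.** *Algorithm 1 stops after at most $C_d\,j$ queries. Its output satisfies $g(z)+w_k\in D_{\delta_j}(z)$ for all $k$, and*
$$0\le\phi(x)-\ell_z(x)\le\delta_j\quad\text{whenever }|x-z|_{z,j}\le\tfrac12,\tag{10}$$
$$\tfrac1d\,|u|_{z,j}\le\nu_{z,j}(u)\le8\,|u|_{z,j}\quad\text{for all }u.\tag{11}$$

*Proof.* Write $\delta=\delta_j$. The inclusion holds initially by (8). At a replacement,
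$$\Phi(z,g(z+u))=\phi(z)-\phi(z+u)+\langle g(z+u),u\rangle\le\eta(u).$$
By (9), the new column $w$ then satisfies $g(z)+w\in D_\delta(z)$.

Moreover $\langle w,u\rangle=\delta$, so $|\langle w,v_k\rangle|=2$ and $|\det W|$ doubles. All columns have norm at most $3$, by (8) and $\|g(z)-z\|\le1$. Hence there are at most $d\log(3/\sqrt{2\delta})$ replacements, and each pass through line 2 costs $2d$ queries.

At termination, $\phi(z+u)-\ell_z(z+u)\le\eta(u)\le\delta$ for $u=\pm\frac\delta2v_k$. These vectors are the vertices of $\{|u|_{z,j}\le1/2\}$, so convexity gives (10).

The inclusion gives $|\langle w_k,u\rangle|\le\delta\,\nu_{z,j}(u)$ for each $k$, which proves the left side of (11). For $y\in D_\delta(z)$ we have $\phi(z+u)\ge\phi(z)+\langle y,u\rangle-\delta$. With (10), this gives $\langle y-g(z),u\rangle\le2\delta$ whenever $|u|_{z,j}\le1/2$. Therefore $|\langle y-g(z),u\rangle|\le4\delta|u|_{z,j}$ for all $u$, which proves the right side. ∎

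A probe computes at most $2K+2$ frames and one point $\tilde p(y)$. This justifies $P\le C_dJ^2$.

**Lemma 2.** *If $\nu_{z,j}(x-z)\le1/2$, then $\frac12\nu_{z,j}\le\nu_{x,j}\le2\nu_{z,j}$.*

*Proof.* Write $\delta=\delta_j$ and $u=x-z$. The subgradient inequalities at $x$ and $z$ give, for every $y$,
$$\langle y-g(x),u\rangle\le\Phi(z,y)-\Phi(x,y)\le\langle y-g(z),u\rangle.\tag{12}$$
By (9) and the hypothesis, the right side is at most $\frac12\max\{\delta,\Phi(z,y)\}$. Thus
$$\Phi(z,y)\le\Phi(x,y)+\tfrac12\max\{\delta,\Phi(z,y)\}.$$
It follows that $D_\delta(x)\subset D_{2\delta}(z)$ and $g(x)\in D_\delta(z)$. For $y\in D_\delta(z)$, the left side of (12) now gives
$$\Phi(x,y)\le\delta+\langle g(x)-y,u\rangle\le3\delta/2 .$$
So $D_\delta(z)\subset D_{2\delta}(x)$. Applying (9) to both inclusions proves the claim. ∎

Let $A_j(x)$ be the set of points that cover $x$ at level $j$, and let $Z_j(x)=\int_{A_j(x)}\omega_j(z)\,dz$.

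**Lemma 3.** *Let $1\le l\le j$, $z\in A_j(x)$ and $z'\in A_l(x)$. Then*
$$\|z-x\|\le1,\qquad|z'-z|_{z,l}\le3d,\qquad\omega_l(z')\le(32d)^d\,\omega_l(z).\tag{13}$$
*Moreover, $bZ_j(x)\ge q$ for all $x$ and $j$.*

*Proof.* By (11), $\nu_{z,l}(x-z)\le\nu_{z,j}(x-z)\le1/2$ and $\nu_{z',l}(x-z')\le1/2$. By (8), $\nu_{z,j}\ge\|\cdot\|$, which gives the first bound.

Lemma 2, applied through $x$, shows that $\nu_{z,l}$ and $\nu_{z',l}$ are within a factor $4$ of each other. Hence $\nu_{z,l}(z'-z)\le\frac12+2$, and (11) gives the second bound. Also
$$|u|_{z',l}\le d\,\nu_{z',l}(u)\le4d\,\nu_{z,l}(u)\le32d\,|u|_{z,l},$$
and comparing unit balls gives the third.

For the last claim, take any $z$ with $|z-x|_{x,j}\le1/(256d)$. Then $\nu_{x,j}(z-x)\le1/(32d)$, so Lemma 2 and (11) give $|x-z|_{z,j}\le1/16$. Thus $A_j(x)$ has volume at least $(256d)^{-d}/\omega_j(x)$. Since $x\in A_j(x)$, (13) gives $\omega_j\ge(32d)^{-d}\omega_j(x)$ on $A_j(x)$. Therefore $Z_j(x)\ge(2^{13}d^2)^{-d}$, and $96\cdot2^{13}\le2^{20}$. ∎

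### B. A single probe

Put $\bar d=\max\{d,4\}$.

**Proposition 2.** *For every convex $1$-Lipschitz $f$ and every $x\in\mathbb B$, the output of Algorithm 2 satisfies*
$$\big|\mathbb EY(x)-\phi(x)+\phi(0)\big|\le9\delta_J,\qquad\mathbb EY(x)^2\le C_dJ^2\delta_J^{2-\bar d/2},\qquad|Y(x)|\le C_dJ^2\delta_J^{1-\bar d/2}.$$

*Proof.* Fix $x$ and write $Z_j=Z_j(x)$. Let $\pi_j$ be the probability distribution with density $\omega_j/Z_j$ on $A_j(x)$. The integral $Z_j$ is finite by (13). We first condition on the level $j$.

*The accepted point.* Let $z\in A_j(x)$ and $\Sigma(z)=g(z)+\operatorname{conv}\{0,w_1,\dots,w_d\}$. By Lemma 1, $\Sigma(z)\subset D_{\delta_j}(z)$. Every $y\in\Sigma(z)$ satisfies $\|y\|\le4$, by (8) and (13). By (4) and (5), it also satisfies
$$\|z-\tilde p(y)\|\le\sqrt{2\delta_j}+\sqrt{\delta_j}<3\sqrt{\delta_j}.$$
So the pair $(y,z)$ drawn in lines 2 and 3 has the same joint density at all $y\in\Sigma(z)$. Integrating over $y$, the accepted point has the sub-probability density
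$$\frac{|\det W|/d!}{4^d\,(3\sqrt{\delta_j})^d\,(\operatorname{vol}\mathbb B)^2}=a\,\delta_j^{d/2}\,\omega_j(z)\qquad\text{on }A_j(x).$$
Let $E_j$ be the event that $z$ is accepted and covers $x$ at level $j$. It has probability $a\delta_j^{d/2}Z_j$, and given $E_j$, the point $z$ has law $\pi_j$.

*The trials.* Condition on an accepted $z\in A_j(x)$ and consider a trial at level $l$. By (13), its sampling region contains $A_l(x)$, and on $A_l(x)$ the probability in line 4 is not truncated. On that set, the kept point therefore has density
$$(3d)^{-d}\omega_l(z)\cdot(32d)^{-d}\frac{\omega_l(z')}{\omega_l(z)}=b\,\omega_l(z').$$
So the trial succeeds for $x$ with probability $q_l=bZ_l\ge q$, and its point then has law $\pi_l$. Neither fact depends on $z$. Given $E_j$, the point $z$, the index $k(x)$ and the outcome $z'(x)$ are thus independent.

Put $r_l=(1-q_l)^K\le e^{-J}\le\delta_J$ for $l\ge1$, and $r_0=0$. Given $E_j$,
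$$\mathbb E\,k(x)=\frac{1-r_j}{q_j},\qquad\mathbb E\,k(x)^2\le\frac2{q_j^2},$$
and for $j\ge2$ the point $z'(x)$ exists with probability $1-r_{j-1}$.

*The moments.* Put $\bar\phi_0=\phi(0)$ and $\bar\phi_j=\int\ell_z(x)\,\pi_j(dz)$. Averaging (6) over everything, including the level, the normalizing factors cancel and
$$\mathbb EY(x)=\sum_{j=1}^J(1-r_j)(1-r_{j-1})(\bar\phi_j-\bar\phi_{j-1}).$$
By (10) and $|\phi(x)-\phi(0)|\le3/2$, the differences in (6) are at most $4\delta_j$ in absolute value, and so is $\bar\phi_j-\bar\phi_{j-1}$. The sum is therefore within $2\delta_J\sum_j4\delta_j\le8\delta_J$ of $\bar\phi_J-\phi(0)$. Since $|\bar\phi_J-\phi(x)|\le\delta_J$, the first claim follows. In the same way,
$$\mathbb EY(x)^2\le\frac{32Jb}{aq}\sum_{j=1}^J\delta_j^{2-d/2},\qquad|Y(x)|\le\frac{4JbK}{a}\max_{j\le J}\delta_j^{1-d/2}.$$
Finally, $\delta_j^{s-d/2}\le\delta_J^{s-\bar d/2}$ for $s\in\{1,2\}$ and $j\le J$, and $K\le C_dJ$. ∎

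### C. Performance in the network

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $d\ge1$ and $N\ge2$. Put*
$$\varepsilon_N=\Big(\frac{\log^5N}{N}\Big)^{\min\{1/2,\,2/d\}},$$
*and run MOSAIC with $J=\max\{1,\lfloor\log(1/\varepsilon_N)\rfloor\}$, so that $P\le C_d\log^2N$. If every agent outside $\mathcal V_T$ stays for at least $P$ steps, then*
$$\mathbb E\,\mathrm{Gap}\le C_d\,\varepsilon_N+\frac{2(\tau+P)\,m_{\max}}N .$$

*Proof.* The gap is at most $2$, so we may assume $\varepsilon_N\le1/2$. Write $\delta=\delta_J$. Then $\varepsilon_N\le\delta<2\varepsilon_N$ and $J\le\log N$, which gives
$$N\delta^{\bar d/2}\ge J^5.\tag{14}$$

Let $F'(x)=\frac1N\sum_{i:R_i\ge1}L_i'\big(f^i(x)-f^i(0)\big)$. This sum omits at most $(\tau+1)m_{\max}$ active steps after $T'$. It also omits the agents with $1\le L_i'<P$. By hypothesis these agents are active at $T'$, so they account for at most $(P-1)m_{\max}$ further steps. Hence on $\mathbb B$,
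$$|F(x)-F(0)-F'(x)|\le(\tau+P)m_{\max}/N.\tag{15}$$
By Proposition 2,
$$|\mathbb E\hat F(x)-F'(x)|\le9\delta.\tag{16}$$

The probes in (7) are independent. Their coefficients $L_i'/(NR_i)$ are deterministic, are at most $2P/N$, and sum to at most $1$. By Proposition 2 and (14), $\hat F(x)-\mathbb E\hat F(x)$ is a sum of independent centered terms with total variance at most $V$ and absolute values at most $B$, where
$$V=\frac{C_dJ^4\delta^{2-\bar d/2}}N\le\frac{C_d\delta^2}J,\qquad B=\frac{C_dJ^4\delta^{1-\bar d/2}}N\le\frac{C_d\delta}J .$$
For $M$ such sums, Bernstein's maximal inequality [20, Ch. 2] bounds the expectation of the largest absolute value by $\sqrt{2V\ln(2M)}+B\ln(2M)$. Since $\ln(2|\mathcal X_J|)\le C_dJ$,
$$\mathbb E\max_{x\in\mathcal X_J}|\hat F(x)-\mathbb E\hat F(x)|\le C_d\,\delta.\tag{17}$$

The function $F$ is $1$-Lipschitz and $\hat x$ minimizes $\hat F$ over a $\delta$-net. Therefore
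$$\mathrm{Gap}\le\delta+2\max_{x\in\mathcal X_J}|\hat F(x)-F(x)+F(0)|.$$
Combining this with (15)–(17) proves the theorem. ∎

The depth $J$ depends on $N$, just as the constant step size of [1] depends on the horizon and the population. The delay enters the bound only through the additive term.

### D. Matching rates

For a fixed schedule and $\mathcal X=\mathbb B$, let $\mathrm{Gap}^*$ be the infimum over randomized algorithms of the worst-case expected gap under Assumptions 1 and 2.

**Corollary 1.** *Consider a schedule with turnover at least $1/4$ and $(\tau+1)m_{\max}\le\sqrt N$, in which every agent outside $\mathcal V_T$ stays for at least $P$ steps, with $P\le C_d\log^2N$ as in Theorem 3. There is an absolute constant $c>0$ such that*
$$c\,N^{-2/d}\le\mathrm{Gap}^*\le C_d\Big(\frac{\log^5N}N\Big)^{2/d}\qquad\text{for }d\ge4,$$
$$\frac{c}{L_{\max}^2\sqrt N}\le\mathrm{Gap}^*\le C_d\Big(\frac{\log^5N}N\Big)^{1/2}\qquad\text{for }d\in\{2,3\}.$$

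*Proof.* The lower bounds are Theorem 1, and Theorem 2 with $n\le N$. For the upper bounds we may assume $\varepsilon_N\le1$. The last term in Theorem 3 is then at most $C_d\log^2N/\sqrt N\le C_d\varepsilon_N$. ∎

For instance, fix the dimension, the population and the delay, and let all stays lie between $P$ and $T/2$. Then a gap of $\tilde O(1/\sqrt T)$ is achievable if and only if $d\le4$.

**Remark 2 (Deterministic algorithms).** The deterministic bound of Theorem 1 is also nearly attained, by the construction of [12], [13]. Suppose that all agents stay for exactly $L\ge2(\tau+1)$ steps. Take $\delta=C_d(\log L/L)^{2/d}$, which we may assume to be at most $1/2$. In its first $L/2$ steps, each agent can compute $\tilde p(y)$ for all $y$ in a $\sqrt\delta$-net of $\mathbb B(0,2)$.

Let $\underline f\le f$ be the maximum of the tangents of $f$ collected in this way, and put $\underline\phi=\underline f+\frac12\|\cdot\|^2$. The function $\underline f$ is convex, $1$-Lipschitz and consistent with all answers, so (5) holds for it too. Since $\underline\phi=\phi$ at $\tilde p(y)$, we get $\underline\phi^*(y)\le\phi^*(y)+\delta/2$. For $x\in\mathbb B$, choose $y$ in the net within $\sqrt\delta$ of $g(x)$. Then (4) gives
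$$\underline\phi(x)\ge\langle x,y\rangle-\underline\phi^*(y)\ge\phi(x)-\Phi(x,y)-\delta/2\ge\phi(x)-\delta .$$
All these models are complete by time $T'$. Minimizing $\sum_iL_i'\underline f^i$ over $\mathcal X$ therefore gives a gap of at most $\delta+2(\tau+1)m_{\max}/N$.

## VI. Conclusion

In an open network, competing with the best fixed action and finding it have different complexities. With bounded delays and population, the first has the dimension-free rate of [1]. Under the conditions of Corollary 1, the second has rate $N^{-2/d}$ up to logarithms for every $d\ge4$. With constant turnover, a deterministic network is limited by the number of queries of one agent. Randomization lets it benefit from the queries of all of them.

We have not determined the rate for $d=1$, for $d=2,3$ with long stays, or for stays shorter than $P$, where Proposition 1 shows that the exponent can change. We also do not know whether Theorem 3 holds with subgradients alone, or with a minimum stay polynomial in $d$. Finally, our lower bounds use the fact that early agents never come back. Agents that return with the same cost, as in the experiments of [1], may allow much faster rates.
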